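# Polynomial Time Redistribution Mechanisms for Heterogeneous Objects: The Computational Cost of Anonymity

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $p$ heterogeneous objects are assigned efficiently to $n>p$ agents with unit demand, and the Clarke surplus is returned through strategyproof, feasible, individually rational rebates. The HETERO mechanism is known to minimize the worst case fraction of the surplus that is lost, but its rebates are sums over exponentially many sets of agents. We study what can be achieved in polynomial time.

We first prove an impossibility theorem for anonymous mechanisms, those in which equal bids receive equal rebates. Let $p\ge n^\delta$ for a fixed $\delta>0$. Every anonymous mechanism with loss at most $2^{-n^\delta}$ is #P-hard to compute. Under the Exponential Time Hypothesis, no anonymous polynomial time mechanism has loss $n^{-\omega(1)}$.

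We then show that anonymity is the obstacle. For $n\ge Cp\log^2 n$, with $C$ an absolute constant, we construct a non-anonymous, deterministic, polynomial time mechanism with loss at most $2^{-n+O(p\log n+p\log^2p)}$. No mechanism has loss below $2^{-n}$, so the exponent is asymptotically optimal when $p=o(n/\log^2n)$.

## 1. Introduction

A group of $n$ agents has $p$ distinct objects to share, and each agent can use at most one. Clarke's mechanism assigns the objects efficiently and makes truthful bidding a dominant strategy. It also collects money, which is wasted if there is no seller. Exact budget balance is impossible (Green & Laffont, 1979), so one returns as much as possible through *rebates*, where an agent's rebate does not depend on her own bid. We ask for rebates with four properties:

1. Feasibility: the rebates never add up to more than the Clarke surplus.
2. Individual rationality: no agent has negative utility.
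3. Small loss: at every bid profile, only a small fraction of the surplus is not returned.
4. Tractability: the rebates can be computed in polynomial time.

For identical objects, the optimal rebate is a linear function of the sorted bids, and tractability is automatic. Gujar and Narahari (2011) showed that linear rebates guarantee nothing for heterogeneous objects, and they studied two non-linear mechanisms. BAILEY-CAVALLO is tractable and has loss at most $2p/n$. HETERO, which Guo (2012) later proved optimal, has loss $2^{-n+o(n)}$ when $p=o(n)$, but it averages the surplus over exponentially many subsets of the agents. Gujar and Narahari ended their comparison by asking whether so elaborate a mechanism is needed.

We show that the answer depends on an assumption that is usually regarded as harmless. A mechanism can be made anonymous, without increasing its loss, by averaging it over all $n!$ ways of naming the agents. The literature therefore restricts attention to anonymous mechanisms. This step does not preserve tractability, and the effect is large. Take $p=\lceil\sqrt n\rceil$, for example. Under the Exponential Time Hypothesis (ETH), no tractable anonymous mechanism has superpolynomially small loss. Yet there is a tractable non-anonymous mechanism with loss $2^{-n+o(n)}$.

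### 1.1 Relevant Work

Bailey (1997) and Cavallo (2006) proposed simple rebates based on the surplus generated by the other agents. Moulin (2009) and Guo and Conitzer (2009) found the worst case optimal mechanism for identical objects. Gujar and Narahari (2011) extended it to HETERO, and Guo (2012) proved their conjecture that the extension is feasible and worst case optimal. Guo (2011) designed rebates for gross substitutes valuations. Manisha, Jawahar, and Gujar (2018) learned rebates with neural networks. For the reduction to anonymous mechanisms, see Guo, Markakis, Apt, and Conitzer (2013); it remains standard in recent work (Guo, 2026).

To our knowledge, no hardness result was known for worst case optimal rebates in the assignment problem. Nor do we know of an earlier tractable mechanism with superpolynomially small loss when $p$ grows as a power of $n$.

Aggarwal et al. (2005) showed that asymmetric deterministic auctions can have revenue guarantees that symmetric deterministic auctions cannot. That separation holds even with unlimited computation. Ours is purely computational.

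We use several ideas from elsewhere.

- The expansion in Lemma 2 is the hypercube partition of a violator space (see Brise & Gärtner, 2009). The counting argument in Section 4 goes back to Clarkson (1993) and Gärtner and Welzl (2001).
- Unrolling the budget equation along profiles with zero bids, as in Lemma 4, follows Guo and Conitzer (2009).
- The gadget in Lemma 5 is Stockmeyer's (see McCormick, 1983, and Gaspers et al., 2012).
- In Section 5, each block of a code resolves the uncertainty left by the previous block, as in coding with feedback (Ahlswede, 1973). Intermediate records are erased as in reversible computation (Bennett, 1973).

### 1.2 Contributions and Outline

- For $p\ge n^\delta$, we prove that every anonymous mechanism with loss at most $2^{-n^\delta}$ is #P-hard, and that ETH rules out tractable anonymous mechanisms with loss $n^{-\omega(1)}$ (Theorem 2). In particular, HETERO is #P-hard for $n^\delta\le p\le(\frac12-\delta)n$.
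- For $p\le n^{1-\delta}$ and every constant $c$, we give a tractable anonymous mechanism with loss $O(n^{-c})$ (Theorem 3). So the ETH bound cannot be improved when $n^\delta\le p\le n^{1-\delta}$.
- Our main result is a deterministic, tractable, non-anonymous mechanism, RELAY. For $n\ge Cp\log^2n$, it is feasible and individually rational, and its loss is at most $2^{-n+O(p\log n+p\log^2p)}$ (Theorem 4). It thus does at least as well as the optimal mechanism does with $O(p\log n+p\log^2p)$ fewer agents.

We do not claim that RELAY is exactly worst case optimal. The constant $C$ is large, so the result is an asymptotic one.

Section 2 sets up the model. Section 3 proves the impossibility theorem, and Sections 4 and 5 give two ways around it. Section 6 concludes. Appendix A proves some standard facts about assignments.

## 2. Preliminaries and Notation

### 2.1 The Model and Notation

Table 1 lists the notation. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. Logarithms are to base 2.

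| | |
|---|---|
| $N$ | The agents $\{1,\dots,n\}$ |
| $p$, $d$ | The number of objects, and $d=p+1$ |
| $b_i$ | Agent $i$'s bid $(b_{i1},\dots,b_{ip})$, with non-negative entries |
| $W(S)$ | Largest value of an allocation of the objects to agents in $S$ |
| $W^j(S)$ | The same, when a second copy of object $j$ is available |
| $f_j(S)$ | The price of object $j$ in $S$, namely $W^j(S)-W(S)$ |
| $t$ | The Clarke surplus $\sum_i W(N-i)-(n-1)W(N)$ |
| $r_i$ | The rebate to agent $i$ |

Table 1: Notation

### 2.2 Important Definitions

**Definition 1 (Redistribution Mechanism)** *A redistribution mechanism allocates efficiently, charges the Clarke payments, and pays each agent $i$ a rebate $r_i(b)$ that does not depend on $b_i$. It is feasible if $\sum_ir_i\le t$ at every profile.*

Such a mechanism is a Groves mechanism, so truthful bidding is a dominant strategy. It is individually rational exactly when all rebates are non-negative.

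**Definition 2 (Anonymity)** *A mechanism is anonymous if, at every profile, agents with equal bids receive equal rebates.*

**Definition 3 (Redistribution Index, Loss, Imbalance)** *The redistribution index is $e=\inf_{b:t(b)>0}\sum_ir_i(b)/t(b)$, and the loss is $1-e$. A mechanism has imbalance at most $\varepsilon$ if $|t-\sum_ir_i|\le\varepsilon W(N)$ at every profile.*

Since $t\le W(N)$, a feasible and individually rational mechanism has imbalance at most its loss.

**Definition 4 (Tractability)** *A family of mechanisms is tractable if one deterministic algorithm computes its rebates exactly, on rational bids, in time polynomial in $n$ and the bit length of the bids.*

### 2.3 Optimal Worst Case Redistribution

The following known result is our benchmark.

**Theorem 1** *(Guo & Conitzer, 2009; Moulin, 2009; Guo, 2012) For $n>p+1$, the least loss of a feasible and individually rational redistribution mechanism is*
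$$1-e^*=\binom{n-1}{p}\Big/\sum_{j=p}^{n-1}\binom{n-1}{j}.$$
*It is attained by the anonymous mechanism HETERO.*

In particular, $1-e^*>2^{-n}$. If $p\le(\frac12-\delta)n$ for a fixed $\delta>0$, then $1-e^*=2^{-\Omega(n)}$.

### 2.4 Prices, Bases, and Challengers

Fix an object $j$ and write $f=f_j$. With the second copy of $j$ there are $d$ objects. For $|S|\ge d$, consider the allocations of all $d$ objects to agents in $S$ that have value $W^j(S)$. Among their sets of winners, let $\beta(S)$ be the unique one with the largest sum $\sum_i2^{-i}$. For $|S|<d$, let $\beta(S)=S$. We call $\beta(S)$ the *basis* of $S$. It is found by one maximum weight matching computation.

The next lemma collects standard facts (Shapley, 1962; Leonard, 1983). Appendix A gives a proof.

**Lemma 1** *Let $S'\subseteq S\subseteq N$. Then:*

1. $t=\sum_jf_j(N)$.
2. $0\le f(S')\le f(S)$.
3. $\beta(S)\cap S'\subseteq\beta(S')$.
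4. $f(S)=f(\beta(S))$.

Let $B$ be a $d$-set, that is, a set of $d$ agents. An agent $i$ *challenges* $B$ if $i\notin B$ and $i\in\beta(B+i)$. For $i\notin B$, put $y_i^B=0$ if $i$ challenges $B$, and $y_i^B=1$ otherwise. This number depends only on the bids of $B+i$. Let
$$Y_B(S)=\prod_{i\in S\setminus B}y_i^B.$$

**Lemma 2** *A $d$-set $B\subseteq S$ equals $\beta(S)$ if and only if no agent in $S$ challenges it. Consequently,*
$$f(N)=\sum_{|B|=d}f(B)\,Y_B(N).\tag{1}$$

**Proof:** If $\beta(S)=B$ and $i\in S\setminus B$, Lemma 1(3) gives $B\subseteq\beta(B+i)$, so $i$ is not a challenger. If $\beta(S)\ne B$, there is an $i\in\beta(S)\setminus B$, and Lemma 1(3) gives $i\in\beta(B+i)$. Equation (1) now follows from Lemma 1(4). □

Both of our mechanisms redistribute each price separately and then rescale.

**Lemma 3** *Suppose that for each $j$ there are functions $\rho_{ij}\ge0$, with $\rho_{ij}$ independent of $b_i$, such that $|\sum_i\rho_{ij}-f_j(N)|\le\eta f_j(N)$. Then the rebates $r_i=\frac1{1+\eta}\sum_j\rho_{ij}$ are feasible and individually rational, with loss at most $2\eta$.*

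**Proof:** The rebates are non-negative, and Lemma 1(1) gives $\frac{1-\eta}{1+\eta}t\le\sum_ir_i\le t$. □

## 3. Intractability of Anonymous Rebates with Negligible Imbalance

The following theorem assumes neither feasibility nor individual rationality.

**Theorem 2** *Fix $0<\delta<1$. Let $p(n)$ be computable in time polynomial in $n$, with $n^\delta\le p(n)<n$ for large $n$. Consider any family of anonymous redistribution mechanisms for $n$ agents and $p(n)$ objects, with imbalance at most $\varepsilon_n$.*

1. *If $\varepsilon_n\le2^{-n^\delta}$ for large $n$, computing the rebates is #P-hard under polynomial time Turing reductions.*
2. *If $\varepsilon_n=n^{-\omega(1)}$, the family is not tractable unless ETH fails.*

*Both statements hold even if the rebates are computed only for bids with entries in $\{0,1\}$.*

We need two lemmas. The first shows that anonymity forces the rebates to reveal certain sums. Fix 0/1 bids for the agents $X=\{1,\dots,m\}$, and put
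$$w_k=\sum_{D\subseteq X,\ |D|=k}W(X\setminus D).$$
These integers do not change if we add objects that all agents value at zero.

**Lemma 4** *Let $1\le k\le m$ and let $H\ge16m^2$ be an integer. For each $n\in\{m+H,m+2H,\dots,m+(k+1)H\}$, suppose we are given an anonymous mechanism for $n$ agents and enough objects, with imbalance at most $\varepsilon=H^{-(4k+3)}$. Then $w_0,\dots,w_k$ can be computed in polynomial time from one rebate of each mechanism.*

**Proof:**

*Step 1: Solving for the rebate.* Fix $n$ and let $z=n-m$. For $S\subseteq X$, let $b^S$ be the profile in which the agents in $S$ make their given bids and all others bid zero. By anonymity, the agents outside $S$ receive a common rebate $\rho(S)$. An agent $i\in S$ would receive the same rebate if she bid zero, so she receives $\rho(S-i)$.

Put $h(S)=W(S)-\rho(S)$, and let $\ell(S)$ be the value of $t-\sum_ir_i$ at $b^S$. Then $|\ell(S)|\le\varepsilon m$ and
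$$(n-|S|)\,h(S)+\sum_{i\in S}h(S-i)=(n-1)W(S)+\ell(S).$$
Repeated substitution gives
$$h(X)=\sum_{D\subseteq X}\frac{(-1)^{|D|}\,|D|!}{z(z+1)\cdots(z+|D|)}\Big((n-1)W(X\setminus D)+\ell(X\setminus D)\Big).$$
The absolute values of the coefficients sum to at most $\sum_um^u/z^{u+1}\le2/z$. So the single rebate $\rho(X)$ determines, to within $\varepsilon$, the number
$$F(z)=\sum_{u=0}^m\frac{(-1)^u\,u!\,w_u}{z(z+1)\cdots(z+u)}.$$

*Step 2: Extracting the coefficients.* We compute $w_0=W(X)$ directly. Suppose $w_0,\dots,w_{l-1}$ are known, where $1\le l\le k$. Subtract their terms from $F(z)$, and multiply the result by $z(z+1)\cdots(z+2l)$. Since $z+2l\le H^2$, we know this product to within $\varepsilon H^{4l+2}\le1/H$ at $z=H,2H,\dots,(l+1)H$.

In the product, the terms with $l\le u\le2l$ form a polynomial of degree at most $l$, whose coefficient of $z^l$ is $(-1)^l\,l!\,w_l$. Since $u!\,w_u\le m^{u+1}$, the terms with $u>2l$ contribute at most $2m^{2l+2}/H$ in absolute value.

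Take the $l$-th finite difference with step $H$, and divide by $(-1)^l(l!)^2H^l$. This yields $w_l$ with error at most
$$\frac{2^l(2m^{2l+2}+1)}{H^{l+1}}\le\Big(\frac{2m^2}{H}\Big)^l\,\frac{3m^2}{H}<\frac12.$$
Rounding recovers the integer $w_l$. □

Now take a simple graph with edge set $E$, an integer $\kappa\ge4$, and $k=\binom\kappa2$. Let $R$ consist of the vertices and $k-\kappa-1$ extra elements. Form a bipartite graph between $E$ and $R$ by joining each edge to its two endpoints and to all the extra elements. For $A\subseteq E$ and $R'\subseteq R$, let $\operatorname{mm}(A,R')$ be the size of a largest matching between $A$ and $R'$.

**Lemma 5** *Let $|A|\le k$. Then $\operatorname{mm}(A,R)=|A|-1$ if $A$ is the edge set of a $\kappa$-clique, and $\operatorname{mm}(A,R)=|A|$ otherwise.*

**Proof:** A non-empty $A'\subseteq A$ that spans $v$ vertices has $v+k-\kappa-1$ neighbors. If $v>\kappa$, this is at least $k$. If $v<\kappa$, it is at least $\binom v2$, because $\binom v2-v$ is strictly increasing for $v\ge2$. If $v=\kappa$, it is $k-1$. So Hall's condition fails only for the edge set of a $\kappa$-clique, and then by exactly one. □

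**Proof of Theorem 2:** We may assume $|E|\ge k$, since otherwise there is no $\kappa$-clique.

*Part 1.* Counting the cliques of a given size is #P-hard (Valiant, 1979). Take $E$ as the set $X$ of agents and $R$ as the set of objects. Each agent bids 1 on her neighbors and 0 elsewhere. By Lemma 5, the number of $\kappa$-cliques is $k\binom mk-w_{m-k}$.

Choose $H\ge16m^2$ large enough for the hypotheses of the theorem to apply, and such that $H^\delta\ge|R|$ and $H^\delta\ge(4m+3)\log H$. A polynomially bounded $H$ suffices. Lemma 4, with $m$ in place of $k$, then gives all of $w_0,\dots,w_m$.

*Part 2.* Let the graph be $\kappa$-partite, and color each edge by the pair of parts that it joins. There are $k$ colors. Take $E$ as the set of objects. The set $X$ of agents consists of $R$ and one *owner* for each edge, and we identify each owner with her edge.

For a set $C$ of colors, let $E_C$ be the set of edges with colors in $C$, and define a profile as follows. The owner of an edge in $E_C$ bids 1 on that edge. Each agent in $R$ bids 1 on her neighbors in $E_C$. All other bids are 0. Some largest matching gives every present owner in $E_C$ her own edge. Hence, at this profile,
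$$W(X\setminus D)=|E_C\setminus D|+\operatorname{mm}(E_C\cap D,\ R\setminus D).$$

Fix $D$ with $|D|=k$, multiply by $(-1)^{k-|C|}$, and sum over $C$. The first term cancels, because it is a sum of contributions from single colors. The second cancels unless $D$ consists of one edge of each color. In that case Lemma 5 shows that the sum is $-1$ if $D$ is the edge set of a clique, and 0 otherwise. Thus the number of $\kappa$-cliques is
$$-\sum_C(-1)^{k-|C|}\,w_k^{(C)},$$
where $w_k^{(C)}$ is $w_k$ at the profile for $C$.

For fixed $\kappa$ and large $n$ we have $\varepsilon_n\le n^{-(4k+3)}$. So Lemma 4 applies with $H=\max(16m^2,\lceil m^{1/\delta}\rceil,n_0)$, where $n_0$ depends on $\kappa$ but not on the graph. If the family is tractable, we can therefore detect $\kappa$-cliques in time $O_\kappa(m^a)$, with $a$ independent of $\kappa$.

Finally, 3-coloring a graph on $v$ vertices reduces to this problem with parts of size at most $3^{\lceil v/\kappa\rceil}$: split the vertices into $\kappa$ groups and list the proper colorings of each group. So 3-coloring can be solved in time $O(2^{\gamma v})$ for every $\gamma>0$. This contradicts ETH (Impagliazzo, Paturi, & Zane, 2001). □

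Theorems 1 and 2 together give the following.

**Corollary 1** *If in addition $p(n)\le(\frac12-\delta)n$, then every family of anonymous worst case optimal mechanisms, including HETERO, is #P-hard to compute.*

A designer who wants tractability has two options left.

1. Keep anonymity and accept a polynomially small loss (Section 4).
2. Give up anonymity (Section 5).

## 4. Anonymous Rebates with Polynomially Small Loss

The first option requires only that an expansion of the kind used in HETERO be stopped after a constant number of terms.

**Theorem 3** *Fix an integer $K\ge1$. For $n\ge3(d+K)$ there is a tractable, anonymous, feasible, individually rational mechanism with loss at most $2\theta^K$, where $\theta=(d+K)/(n-d-K)$.*

**Proof:** Fix $j$. Let $\Gamma_k(S)$ be the sum of $f(B)$ over the $d$-sets $B\subseteq S$ that have exactly $k$ challengers in $S$. By Lemmas 1(4) and 2, for $u\le|S|-d$,
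$$\sum_{D\subseteq S,\ |D|=u}f(S\setminus D)=\sum_{k=0}^u\binom{|S|-d-k}{u-k}\Gamma_k(S).$$
This system is triangular with unit diagonal. So $\Gamma_k(S)$ is a symmetric function of the bids of $S$, and it is computable in polynomial time for $k\le K$.

The same system with $f$ replaced by 1 shows that the number of terms in $\Gamma_k(S)$ does not depend on the bids. For identical objects and distinct bids, $B$ has $k$ challengers exactly when its lowest bidder has rank $d+k$. The number of terms is therefore $\binom{d+k-1}k$. Hence $\Gamma_0(S)=f(S)$ and $0\le\Gamma_k(S)\le\binom{d+k-1}kf(S)$.

Put $M=n-d$ and define
$$\rho_{ij}=\sum_{k=0}^{K-1}\gamma_k\,\Gamma_k(N-i),\qquad\gamma_k=\frac{(-1)^k\,k!}{M(M-1)\cdots(M-k)}.$$
Since $|\gamma_k|\binom{d+k-1}k\le\theta^k/M$ and $\theta\le\frac12$, we have $\rho_{ij}\ge0$.

Set $\gamma_k=0$ outside $0\le k<K$. In $\sum_i\rho_{ij}$, a $d$-set with $k$ challengers in $N$ has coefficient $(M-k)\gamma_k+k\gamma_{k-1}$. This equals 1 for $k=0$ and vanishes for all other $k\ne K$. Therefore
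$$\Big|\sum_i\rho_{ij}-f(N)\Big|=K\,|\gamma_{K-1}|\,\Gamma_K(N)\le\theta^Kf(N),$$
and Lemma 3 applies. □

For $p\le n^{1-\delta}$, this loss is $O(n^{-\delta K})$.

## 5. RELAY: A Tractable Mechanism with Exponentially Small Loss

Let $\lambda=\lceil\log8n\rceil$ and $\mu=\lceil\log8d\rceil$. Our main result is the following.

**Theorem 4** *For $n\ge200\,d\lambda^2$, the mechanism RELAY defined in Section 5.4 is a deterministic, tractable, feasible, and individually rational redistribution mechanism. Its loss satisfies*
$$1-e\le2^{-n+10d\lambda+16d\mu^2}.$$

The construction uses one identity repeatedly. For numbers $y_u$ and $c_u$ indexed by an ordered set,
$$\prod_uy_u-\prod_u(y_u-c_u)=\sum_i\ c_i\prod_{u<i}(y_u-c_u)\prod_{u>i}y_u.\tag{2}$$
The $i$-th summand does not contain $y_i$. When (2) is applied to a term of (1), that summand can be paid to agent $i$.

Taking every $c_u=\frac12$ leaves a remainder of only $2^{-(n-d)}f(B)$ from each term. However, all $\binom nd$ terms then become non-zero, and we cannot add them up in polynomial time.

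Taking $c_u=1$ has a different effect. The factor $y_u^B-1$ is non-zero exactly when $u$ challenges $B$. By choosing each $c_u$ in $\{0,1\}$ on a small set of agents, we can make the term for $B$ vanish unless those agents' bids spell out $B$. Only polynomially many sets $B$ will be spelled out at any one profile. We can then take $c_u=\frac12$ for everybody else.

Three difficulties remain:

- The message must be readable without knowing $B$, although challenging is defined relative to $B$ (Sections 5.1 and 5.2).
- The summands created while the message is being written must also be few (Section 5.3).
- The rebates must be non-negative (Section 5.4).

Throughout, the object $j$ is fixed and $n\ge200\,d\lambda^2$.

### 5.1 Describing a Set of Challengers

Let $O$ and $D$ be disjoint sets of agents, and let $T\subseteq D$. The *scan* of $T$ is the following procedure. Start with $S=O\cup D$ and with no agent marked. While $S$ contains an agent of $T$:

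- Let $i$ be the unmarked agent of least index in $\beta(S)\cap D$. If there is none, the scan fails.
- If $i\in T$, output 1 and delete $i$ from $S$. Otherwise output 0 and mark $i$.

The scan uses only the bids of $O\cup D$. Given those bids and the output of a successful scan, we can replay the procedure and recover $T$.

**Lemma 6** *Let $B$ be a $d$-set with $|B\setminus O|\le q$. Suppose that each agent in $T$ belongs to $B$ or challenges $B$, and that no agent in $(O\cup D)\setminus T$ challenges $B$. Then the scan of $T$ succeeds and outputs at most $q$ zeros.*

**Proof:** Let $S_0=(O\cup D)\setminus T$. At each step, $S=S_0\cup T'$ for some non-empty $T'\subseteq T$. We claim that $\beta(S\cup B)$ meets $T'$.

If $\beta(S\cup B)=B$, then no agent in $T'$ challenges $B$, by Lemma 2, and so $T'\subseteq B$. Otherwise there is an $i\in\beta(S\cup B)\setminus B$. By Lemma 1(3), $i$ challenges $B$, so $i\in T'$. This proves the claim.

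By Lemma 1(3), $\beta(S)$ also meets $T'$. Agents in $T$ are never marked, so the scan does not fail.

Every marked agent lies in $\beta(S_0)\cap D$, again by Lemma 1(3). Lemma 2 gives $\beta(S_0\cup B)=B$, and hence $B\cap O\subseteq\beta(S_0)$. Therefore $|\beta(S_0)\cap D|\le d-|B\cap O|\le q$. □

### 5.2 Writing a Message

**Lemma 7** *Let $1\le q\le d$, and let $O$ and $Z$ be disjoint sets of agents with $|Z|=8q(\lambda+2\mu^2)$. From the bids one can compute, in polynomial time, a list $\Lambda(O,Z)$ of at most $2^\lambda$ integers with the following property.*

*For each $d$-set $B$ with $|B\setminus O|\le q$ and each integer $0\le x<2^{q\lambda}$, there are polynomial time computable functions $\Phi$ and $\varphi_i$, $i\in Z\setminus B$, such that:*

1. *They depend only on the bids of $O\cup Z\cup B$, and take values in $\{-1,0,1\}$.*
2. *$Y_B(Z)-\Phi=\sum_i\varphi_i$, and $\varphi_i$ does not depend on $b_i$.*
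3. *If $\Phi\cdot Y_B(O)\ne0$, then $x\in\Lambda(O,Z)$.*

**Proof:** We shorten the message block by block, until it is short enough to be guessed.

*Step 1: The schedule.* Put $k_0=q\lambda$. While $k_{l-1}\ge\mu$, put
$$m_l=\min\big(q,\lfloor k_{l-1}/\mu\rfloor\big),\qquad k_l=k_{l-1}-m_l.$$
At most $\lambda$ steps have $m_l=q$. After these steps the value is below $q\mu$, and each further step multiplies it by at most $1-\frac1{2\mu}$. So there are at most $\lceil2\mu\ln q\rceil\le2\mu^2$ further steps.

The process thus ends after $s\le\lambda+2\mu^2$ steps, with $k_s<\mu$. Let $D_1,\dots,D_s$ be the first $s$ consecutive blocks of $8q$ agents in $Z$. Put $A_l=\binom{8q}{m_l}$ and $P_l=\binom{2q}{m_l}$. Then
$$4^{m_l}P_l\le A_l\le2^{\mu m_l}\le2^{k_{l-1}}.\tag{3}$$

*Step 2: Encoding.* Let $x_0=x$. Given $x_{l-1}<2^{k_{l-1}}$, write $x_{l-1}=uA_l+v$ with $0\le v<A_l$. Let $T_l$ be the $m_l$-subset of $D_l$ with lexicographic rank $v$, where ranks start at 0. Scan $T_l$ with respect to $O$ and $D_l$.

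If the scan succeeds with at most $q$ zeros, append zeros to its output to reach length $2q$. Let $v'$ be the rank of this string among the $P_l$ strings of length $2q$ with $m_l$ ones. In any other case, let $v'=0$. Put $x_l=uP_l+v'$. By (3),
$$x_l<(u+1)P_l\le2\cdot2^{k_{l-1}}P_l/A_l\le2^{k_{l-1}+1-2m_l}\le2^{k_l}.$$
Note that $T_l$ depends only on $x$ and the bids of $O\cup D_1\cup\dots\cup D_{l-1}$.

*Step 3: The functions.* For $i\in Z\setminus B$, let $c_i=1$ if $i$ lies in some $T_l$, and $c_i=0$ otherwise. Define
$$\Phi=\prod_{i\in Z\setminus B}(y_i^B-c_i),$$
and let $\varphi_i$ be the $i$-th summand in (2). By Step 2, $c_u$ does not depend on $b_i$ when $u\le i$. This proves properties 1 and 2.

*Step 4: Decoding.* Suppose $\Phi\cdot Y_B(O)\ne0$. Then the challengers of $B$ in $O\cup D_l$ are exactly the agents in $T_l\setminus B$. By Lemma 6, every scan succeeded with at most $q$ zeros.

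From $x_l$ we can now recover $u$ and $v'$. Replaying the scan gives $T_l$, and hence $v$ and $x_{l-1}$. This procedure does not use $B$. Let $\Lambda(O,Z)$ consist of the values of $x_0$ obtained by starting from each integer $0\le x_s<2^\mu$, discarding any start for which a replay breaks down. This list contains $x$. □

### 5.3 Relaying the Message

Lemma 7 lets us write $B$ down, but we must be able to find $B$ while the writing is in progress. We therefore begin in a small region that contains no member of $B$. There we record which members of $B$ lie in a region twice as large. That record allows us to write in the larger region, after which the old record is erased. We repeat until all of $B$ is recorded.

Put $g=5\lambda$ and $\sigma=8d(\lambda+2\mu^2)$.

**Lemma 8** *Let $N'\subseteq N$ have $n-g$ agents. From the bids one can compute, in polynomial time, a list $\mathcal L$ of at most $2^{3\lambda}$ $d$-subsets of $N'$ with the following property.*

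*For each $d$-set $B\subseteq N'$, there are polynomial time computable functions $\Psi_B$ and $\psi_{B,i}$, $i\in N'\setminus B$, of the bids of $N'$ such that:*

1. *$Y_B(N')=\Psi_B+\sum_i\psi_{B,i}$, and $\psi_{B,i}$ does not depend on $b_i$.*
2. *$|\psi_{B,i}|\le3$ and $|\Psi_B|\le2^{-(n-g-d-\sigma)}$.*
3. *All these functions vanish at any profile at which $B\notin\mathcal L$.*

**Proof:** Fix $B$ and write $Y=Y_B$.

*Step 1: The regions.* Let $2^\tau\le|N'|<2^{\tau+1}$, so that $2^\tau\ge96\,d\lambda^2$. Put $U_{\tau+1}=N'$, and let $U_\tau$ be the first $2^\tau$ agents of $N'$. For $a=\tau,\dots,1$, split $U_a$ into its first and second halves. Let $U_{a-1}$ be the half with fewer members of $B$, taking the first in case of a tie. Then $|B\cap U_a|\le q_a$, where
$$q_a=\lfloor d\,2^{a-\tau}\rfloor\quad(a\le\tau),\qquad q_{\tau+1}=d.$$
Let $a_0$ be the largest index with $q_{a_0}=0$. We have $1\le a_0<\tau$.

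For $a_0\le a\le\tau$, put $O_a=N'\setminus U_{a+1}$, and let $Z_a$ be the first $8q_{a+1}(\lambda+2\mu^2)$ agents of $U_a\setminus U_{a-1}$. There are enough such agents, because
$$8q_{a+1}(\lambda+2\mu^2)\le24\,\lambda^2d\,2^{a+1-\tau}\le2^{a-1}.$$
The sets $Z_a$ are pairwise disjoint. None of the sets defined so far depends on the bids.

*Step 2: The records.* Encode $B\cap U_{a+1}$ as an integer $x^{(a)}<2^{q_{a+1}\lambda}$, using $\lambda$ bits for each member and zeros as padding. Apply Lemma 7 to $q_{a+1}$, $O_a$, $Z_a$, $B$, and $x^{(a)}$. Call the resulting function $\Phi_a$.

Neither $Z_{a-1}$ nor $Z_{a+1}$ meets $O_a\cup Z_a$. Hence:

$(\ast)$ $\Phi_a$ does not depend on the bid of any agent in $Z_{a-1}\setminus B$ or $Z_{a+1}\setminus B$.

*Step 3: The decomposition.* Define
$$Q_a=\Phi_a\,Y(N'\setminus Z_a),\qquad R_a=Y\big(N'\setminus(Z_a\cup Z_{a+1})\big),$$
$$\Pi=\prod_{u\in N'\setminus(Z_\tau\cup B)}\big(y_u^B-\tfrac12\big),\qquad\Psi_B=\Phi_\tau\,\Pi.$$
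The bound on $\Psi_B$ holds because $|Z_\tau|=\sigma$. Direct expansion verifies the following identities, where $a_0\le a<\tau$ in (5):
$$Y(N')-Q_{a_0}=\big[Y(Z_{a_0})-\Phi_{a_0}\big]\,Y(N'\setminus Z_{a_0}),\tag{4}$$
$$Q_a-Q_{a+1}=\big[Y(Z_{a+1})-\Phi_{a+1}\big]\,\Phi_aR_a-\big[Y(Z_a)-\Phi_a\big]\,\Phi_{a+1}R_a,\tag{5}$$
$$Q_\tau-\Psi_B=\big[Y(N'\setminus Z_\tau)-\Pi\big]\,\Phi_\tau.\tag{6}$$
The left sides add up to $Y(N')-\Psi_B$.

Expand the square brackets in (4) and (5) by Lemma 7(2), and the one in (6) by identity (2). Each resulting summand belongs to an agent $i$ and does not depend on $b_i$. The factor outside the bracket does not depend on $b_i$ either. This is immediate in (4), follows from $(\ast)$ in (5), and follows from $O_\tau=\emptyset$ in (6).

Let $\psi_{B,i}$ be the sum of the terms belonging to $i$. There are at most three, each of absolute value at most 1. This proves properties 1 and 2.

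*Step 4: The list.* Suppose a term from (4) is non-zero. Then no agent in $N'\setminus U_{a_0}$ challenges $B$. Since $B\cap U_{a_0}=\emptyset$, Lemma 2 gives
$$B=\beta(N'\setminus U_{a_0}).\tag{7}$$
Every other term, and also $\Psi_B$, contains a factor $\Phi_aY(O_a)$ for some $a$. If that factor is non-zero, Lemmas 7 and 2 give
$$x^{(a)}\in\Lambda(O_a,Z_a)\quad\text{and}\quad B=\beta\big(O_a\cup(B\cap U_{a+1})\big).\tag{8}$$

All the regions are determined by the single agent in $U_0$. To construct $\mathcal L$, try every possible choice of that agent. For each choice, include the set in (7). Also, for each $a$ and each entry of $\Lambda(O_a,Z_a)$ that encodes a set $I\subseteq U_{a+1}$, include $\beta(O_a\cup I)$. Keep only $d$-sets, and remove repetitions. The list has at most $n\lambda2^\lambda\le2^{3\lambda}$ entries, and (7) and (8) give property 3. □

### 5.4 The Proposed Mechanism

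The functions $\psi_{B,i}$ can be negative. To obtain individual rationality, we first spread nearly all of the price over the agents, and apply Lemma 8 only to a small remainder.

Let $J=\lfloor n/g\rfloor$, so that $J\ge8gd$. For $a\in N$ and $1\le c\le J$, the *panel* indexed by $(a,c)$ is the sequence of $g$ distinct agents
$$a,\ a+c,\ \dots,\ a+(g-1)c\pmod n.$$
There are $nJ$ panels. We use two counting facts.

- Each agent occupies each position in exactly $J$ panels. So the number $\nu(B)$ of panels disjoint from a $d$-set $B$ satisfies $nJ/2\le\nu(B)\le nJ$.
- Of the $J$ panels that have agent $i$ in position $s$, at most $gd$ meet a given $d$-set that does not contain $i$. Indeed, for $u\ne s$ the agent in position $u$ determines $c$, because $|u-s|\,J<n$.

Let $G=(i_1,\dots,i_g)$ be a panel and $B$ a $d$-set disjoint from it. Identity (2) gives
$$Y_B(G)=E^G_B+\sum_{i\in G}\chi^G_{B,i},$$
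where
$$E^G_B=\prod_{u=1}^g\big(y^B_{i_u}-\tfrac12\big),\qquad\chi^G_{B,i_s}=\frac12\prod_{u<s}\big(y^B_{i_u}-\tfrac12\big)\prod_{u>s}y^B_{i_u}.$$
Let $\Psi^G_B$, $\psi^G_{B,i}$, and $\mathcal L^G$ be given by Lemma 8 with $N'=N\setminus G$. With $B$ ranging over $d$-sets, define
$$\rho_{ij}=\sum_{G\ni i}\ \sum_{B\subseteq N\setminus G}\frac{f(B)}{\nu(B)}\,\chi^G_{B,i}\,Y_B(N\setminus G)\ +\ \sum_{G\not\ni i}\ \sum_{B\subseteq N\setminus(G+i)}\frac{f(B)}{\nu(B)}\,E^G_B\,\psi^G_{B,i}.\tag{9}$$

The mechanism RELAY works as follows.

- The objects are allocated efficiently and the Clarke payments are collected.
- For each object $j$ and agent $i$, the quantity $\rho_{ij}$ is computed by (9).
- Agent $i$ receives $r_i=\frac1{1+\eta}\sum_j\rho_{ij}$, where $\eta=2^{-n+d+\sigma+3\lambda+1}$.

### 5.5 Properties of RELAY

**Proof of Theorem 4:**

*Incentive compatibility.* The ranges of summation in (9) do not depend on the bids, and no summand depends on $b_i$. So RELAY is a redistribution mechanism.

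*Tractability.* There are at most $n^2$ panels. In the first double sum of (9), only $B=\beta(N\setminus G)$ can contribute, by Lemma 2. In the second, only $B\in\mathcal L^G$ can contribute. So (9) is a sum of polynomially many rational numbers, each computable in polynomial time. The algorithm may use $b_i$ to construct $\mathcal L^G$. This does not affect incentives, because the list serves only to skip terms that are zero.

*Individual rationality.* Fix $i$. Let $A=\beta(N-i)$ and $\pi=f(N-i)=f(A)$. Every set $B$ in (9) omits $i$, so $0\le f(B)\le\pi$.

Consider a panel $G$ with $i$ in position $s$. Suppose $G$ is disjoint from $A$. No agent in $N-i$ challenges $A$, so $\beta(N\setminus G)=A$ and $\chi^G_{A,i}=2^{-s}$. This panel contributes at least $2^{-s}\pi/(nJ)$. Each of the remaining panels, at most $gd$ for this position, contributes at least $-2\cdot2^{-s}\pi/(nJ)$. The first double sum is therefore at least
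$$\sum_{s=1}^g2^{-s}\,\pi\,\frac{J-3gd}{nJ}\ge\frac{\pi}{4n}.$$
Since $|E^G_B|=2^{-g}$, Lemma 8 bounds the absolute value of the second double sum by
$$nJ\cdot2^{3\lambda}\cdot\frac{2\pi}{nJ}\cdot2^{-g}\cdot3=6\pi\,2^{-2\lambda}\le\frac{\pi}{4n}.$$
Hence $\rho_{ij}\ge0$.

*Feasibility and loss.* By (1) and the definition of $\nu$,
$$f(N)=\sum_G\ \sum_{B\subseteq N\setminus G}\frac{f(B)}{\nu(B)}\,Y_B(G)\,Y_B(N\setminus G).$$
In each term, substitute
$$Y_B(G)\,Y_B(N\setminus G)=\sum_{i\in G}\chi^G_{B,i}\,Y_B(N\setminus G)+E^G_B\sum_{i\notin G\cup B}\psi^G_{B,i}+E^G_B\,\Psi^G_B.$$
The first two parts add up to $\sum_i\rho_{ij}$. By Lemma 8 and the bound $f(B)\le f(N)$,
$$\Big|f(N)-\sum_i\rho_{ij}\Big|\le nJ\cdot2^{3\lambda}\cdot\frac{2f(N)}{nJ}\cdot2^{-g}\cdot2^{-(n-g-d-\sigma)}=\eta f(N).$$
By Lemma 3, RELAY is feasible and individually rational, with loss at most $2\eta$. Finally, $d\ge2$ and $\lambda\ge4$ imply $d+3\lambda+2\le2d\lambda$. So $2\eta\le2^{-n+10d\lambda+16d\mu^2}$. □

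**Corollary 2** *Let $n\ge200\,d\lambda^2$ and $\Delta=10d\lambda+16d\mu^2$. The loss of RELAY with $n$ agents is at most that of a worst case optimal mechanism with $n-\Delta$ agents and the same objects. If $p=o(n/\log^2n)$, the loss of RELAY is $(1-e^*)^{1-o(1)}$.*

**Proof:** By Theorem 1, the optimal loss with $n-\Delta$ agents exceeds $2^{-(n-\Delta)}$. For the second claim, $\Delta=o(n)$ and $2^{-n}<1-e^*\le1-e\le2^{-n+\Delta}$. □

If the agents' indices are drawn by a uniform lottery before RELAY is run, equal bidders receive identically distributed rebates. All the guarantees of Theorem 4 hold for every outcome of the lottery. So the hardness in Theorem 2 comes from requiring the realized rebates to be equal.

## 6. Conclusion

We studied the computation of rebates for the assignment of heterogeneous objects. For $n^\delta\le p\le n^{1-\delta}$, our results give the following picture.

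- Tractable anonymous mechanisms achieve loss $O(n^{-c})$ for every fixed $c$ (Theorem 3). Under ETH they cannot achieve loss $n^{-\omega(1)}$, and anonymous worst case optimal mechanisms are #P-hard (Theorem 2).
- A tractable non-anonymous mechanism achieves loss $2^{-n+o(n)}$ (Theorem 4). No mechanism, tractable or not, achieves loss $2^{-n}$.

Three questions remain open. First, can a tractable non-anonymous mechanism attain $e^*$ exactly? Our bound on the loss is within a factor $2^\Delta$ of the optimum, which is small in the exponent but large as a ratio. Second, can the loss be superpolynomially small in polynomial time when $p$ is a constant fraction of $n$? Third, can the constants be made practical? As stated, Theorem 4 requires a few hundred thousand agents even for two objects.

## Appendix A. Proof of Lemma 1

We regard allocations as matchings between agents and objects.

**Part 1.** The surplus does not depend on which efficient allocation is chosen, so take one, $\alpha$, that assigns every object. Losers pay nothing. The winner $i$ of object $j$ pays $b_{ij}+W(N-i)-W(N)$. It suffices to show that $W^j(N)=b_{ij}+W(N-i)$. The inequality $\ge$ is clear.

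For the converse, let $\alpha'$ attain $W^j(N)$, and identify the two copies of $j$. The edges of $\alpha'$, together with the edges of $\alpha$ other than $ij$, form a bipartite multigraph of maximum degree at most 2. Agent $i$ has degree at most 1 in it. The multigraph thus splits into two matchings, one of which omits $i$. Hence
$$W^j(N)+W(N)-b_{ij}\le W(N)+W(N-i).$$

**Part 2.** Non-negativity is clear. Let $\alpha'$ attain $W^j(S')$ and let $\alpha$ attain $W(S)$. If $\alpha'$ does not use the second copy of $j$, then $f(S')=0$.

Otherwise, exchange the edges of $\alpha$ and $\alpha'$ along the maximal alternating path that starts at that copy. Every agent on this path is reached by an edge of $\alpha'$, and so lies in $S'$. We obtain an allocation to $S'$ without the copy and an allocation to $S$ with it. Thus
$$W^j(S')+W(S)\le W(S')+W^j(S).$$

**Part 3.** We may assume $|S'|>d$. Let $\alpha$ and $\alpha'$ be allocations that define $\beta(S)$ and $\beta(S')$. Suppose $i\in\beta(S)\cap S'$ but $i\notin\beta(S')$. Both allocations assign all $d$ objects, so the maximal alternating path from $i$ ends at an agent $i'\in\beta(S')\setminus\beta(S)$.

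Exchanging edges along this path gives allocations with winners $\beta(S)-i+i'\subseteq S$ and $\beta(S')+i-i'\subseteq S'$. Score an allocation by the pair consisting of its value and the sum of $2^{-u}$ over its winners $u$, ordered lexicographically. By uniqueness of the bases, both scores strictly decrease. But their sum is unchanged, which is a contradiction.

**Part 4.** We may assume $|S|>d$. Let $\alpha'$ be an allocation that defines $B=\beta(S)$. Clearly $W^j(B)=W^j(S)$. Among the allocations of all $p$ original objects that attain $W(S)$, choose $\alpha$ with the most winners in $B$.

Suppose $\alpha$ has a winner $i\notin B$. The maximal alternating path from $i$ ends at an agent of $B$ who does not win in $\alpha$. Exchanging edges along the path preserves the sum of the two values, so both allocations remain optimal in value. The new $\alpha$ has one more winner in $B$, which is a contradiction. Hence $W(B)=W(S)$, and so $f(B)=f(S)$. □
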